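# The Smoothed Generative Leap: Sharp Sample Complexity for Perturbed Gaussian Multi-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damian, Lee and Bruna showed that a Gaussian multi-index model with generative leap $k^\star\ge3$ costs $d^{k^\star/2}$ samples to learn efficiently, and that almost every linear change of its weights lowers the cost to $O(d)$. We determine how much a change of size $\delta$ can help. For every model, low-degree estimators still need $\tilde\Omega(d\min(\sqrt d,1/\delta)^{k^\star-2})$ samples. A polynomial-time algorithm that does not know the link attains this bound for almost every direction of perturbation, unless the model is *resonant*. Resonance requires an odd $k^\star$ and more than one leap. Under regular noise it can raise the sample complexity by a polynomial factor, which we also determine. In particular, two models with the same leap decomposition can have smoothed complexities $d/\delta$ and $d/\delta^2$.

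## 1 Introduction

We study Gaussian multi-index models whose weights have been slightly perturbed.

**Definition 1.** Let $\mathsf P$ be a law of $(Z,Y)\in\mathbb R^r\times\mathbb R$ with $Z\sim N(0,I_r)$, and let $G\in\mathbb R^{r\times r}$. The *perturbed model* $\mathsf P_\delta$ draws $Z\sim N(0,I_r)$ and $Y\sim\mathsf P(\cdot\mid(I+\delta G)^\top Z)$.

The learner sees $n$ independent pairs $(x_i,y_i)$, where $x_i\sim N(0,I_d)$ and $(W^\top x_i,y_i)\sim\mathsf P_\delta$, and $y_i$ depends on $x_i$ only through $W^\top x_i$. The frame $W\in\mathbb R^{d\times r}$ is orthonormal and Haar distributed, and the goal is to recover its span $U$. We fix $\mathsf P$ and $G$, and allow $\delta$ to depend on $d$. We assume that $\mathsf P(\cdot\mid z)$ depends on every direction of $\mathbb R^r$.

At $\delta=0$, the efficient sample complexity is $d^{1\vee k^\star/2}$, where $k^\star$ is the generative leap exponent [DLB25]. Proposition 6 of that paper adds that large leaps are brittle: for deterministic links, almost every linear transformation gives $k^\star\le2$. This says nothing about the constant in the resulting $O(d)$ bound. It leaves open whether $k^\star$ matters for a model that is only close to a hard one. *How many samples are needed at distance $\delta$ from a model with leap $k^\star$?*

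Let $k^\star\ge3$ and $\bar\delta=\max(\delta,d^{-1/2})$. Up to logarithmic factors, the answer is

$$
n^\star=\frac{d}{\bar\delta^{\,k^\star-3}\,q},\qquad
q=\begin{cases}\max(\delta,d^{-1/2})&\text{if $\mathsf P$ is not resonant,}\\ \max(\delta^2,d^{-1/2})&\text{if $\mathsf P$ is resonant.}\end{cases}\tag{1}
$$

Resonance is defined in Section 2. Theorem 1 is the lower bound, for low-degree estimators and every $G$. Theorem 2 is the upper bound, for almost every $G$. Only the resonant lower bound makes an assumption on the link.

The formula has three consequences.

- The $d^{k^\star/2}$ barrier survives every perturbation of size $d^{-1/2}$.
- The $O(d)$ guarantee for generic weights carries a factor of at least $\delta^{-(k^\star-2)}$, up to logarithms, for $\delta\ge d^{-1/2}$. So $k^\star$ still governs the problem after the leap has dropped to two or less.
- The leap decomposition does not determine the smoothed complexity. Two models in Section 5 both have leaps $(1,3)$, yet at $\delta=d^{-1/4}$ one needs $d^{5/4}$ samples and the other $d^{3/2}$.

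**Related Works.** The generative exponent was introduced for single-index models in [DPLB24]. Cornacchia, Mikulincer and Mossel [CMM25] showed that a random shift of the input mean makes single-index models and juntas easy. They give upper bounds, and leave Gaussian multi-index models open.

The closest quantitative work is that of Latourelle-Vigeant and Misiakiewicz [LM26], who allow the link to depend on $d$. Like [DLB25], they prove lower bounds through detection and use one harmonic order per step. Their general bounds can differ by $\sqrt d$ when the hardest step has order one, and perturbed models fall in this gap. For example, take $r=1$, $k^\star=3$ and $\delta=d^{-1/4}$. Treating each order separately gives $d$ from below and $d^{3/2}$ from above, while (1) is $d^{5/4}$.

We therefore bound the estimation error directly. We use the cumulant viewpoint of Schramm and Wein [SW22] and the dual certificates of Sohn and Wein [SW25]. Our algorithm combines the unfolded U-statistic of [DLB25] with an idea from [DIKZ25], which grows a subspace that need not lie in $U$. Amplifying a weak first-order estimate is also how [DPLB24] handles odd exponents. The ellipsoids in our analysis play the role of the state evolution fixed points of [TDD+24].

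**Notation.** $\mathrm{He}_j$ is the unnormalized Hermite tensor, so that $e^{\langle t,z\rangle-|t|^2/2}=\sum_j\mathrm{He}_j(z)[t^j]/j!$. Brackets contract a symmetric tensor with vectors or matrices. Powers inside brackets mean repeated arguments, and unused indices stay free. Tensors carry the Frobenius norm, while $\|\cdot\|$ on a matrix is the operator norm. $\mathbb B$ is the unit ball and $\Pi_V$ is the projection onto $V$. We set $H=G+G^\top$. Constants $c,C$ never depend on $d$ or $\delta$.

**Paper outline.** Section 2 computes the effect of the perturbation and defines resonance. Sections 3 and 4 give the lower and upper bounds, and Section 5 gives examples. The proofs are in the appendices.

## 2 The Leap Decomposition under Perturbation

**Preliminaries.** Let $S\subsetneq\mathbb R^r$ be a subspace, and write $z=(s,w)\in S\oplus S^\perp$. Following [DLB25], set

$$\zeta_{j,S}=\mathbb E[\mathrm{He}_j(Z_{S^\perp})\mid Y,Z_S],\qquad k(S)=\min\{j\ge1:\zeta_{j,S}\ne0\}.$$

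The leap decomposition starts at $S_0=\{0\}$. It obtains $S_{i+1}$ by adding to $S_i$ the directions spanned by $\zeta_{k(S_i),S_i}$. The leap exponent is $k^\star=\max_ik(S_i)$.

Let $T_1,T_2,\dots$ enumerate the functions $\mathbf 1\{y\le t\}$ with $t\in\mathbb Q$, and put $A^a_j=\mathbb E[T_a(Y)\mathrm{He}_j(Z)]$. A *test* for $S$ is a finite sum $\phi(Y,Z_S)$ of products of some $T_a(Y)$ with a polynomial in $Z_S$.

**Lemma 1.** Tests are dense in $L^2(Y,Z_S)$. The integer $k(S)$ is the least $j\ge1$ for which some entry $A^a_{j+l}[w_1,\dots,w_j,s_1,\dots,s_l]$, with $w_i\in S^\perp$ and $s_i\in S$, is nonzero. Moreover $k^\star=\max_Sk(S)$.

**Effect of the Perturbation.** Each power of $\delta$ lowers the Hermite order by at most two. Let $H_\perp$ be the $S^\perp\times S^\perp$ block of $H$, and let $H_\times:S\to S^\perp$ be its off-diagonal block. Put $\kappa_b=1/(2^bb!)$. We drop $S$ from the notation and write $\zeta^\delta_j$ for the coefficients of $\mathsf P_\delta$.

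**Lemma 2 (Perturbed Coefficients).** Let $k=k(S)$. After a rotation of the latent coordinates that tends to the identity as $\delta\to0$, we have, for $1\le j\le k$ and every fixed $p<\infty$,

$$\|\zeta_j^\delta\|_{L^p}=O(\delta^{\lceil(k-j)/2\rceil}).\tag{2}$$

For every test $\phi$, the moment $\mathbb E_{\mathsf P_\delta}[\phi\,\zeta^\delta_j]$ equals

$$
\begin{cases}
\delta^b\kappa_b\,\mathbb E[\phi\,\zeta_k][H_\perp^b]+O(\delta^{b+1}),&k-j=2b,\\[2pt]
\delta^{b+1}\big(\kappa_b\,\mathbb E[\phi\,\zeta_k[H_\times Z_S,H_\perp^b]]+\kappa_{b+1}\mathbb E[\phi\,\zeta_{k+1}][H_\perp^{b+1}]\big)+O(\delta^{b+2}),&k-j=2b+1.
\end{cases}\tag{3}
$$

The following heuristic explains (1). One averaging step turns a squared overlap $t$ with $S^\perp$ into about $\frac nd\sum_j\|\zeta_j^\delta\|^2t^{j-1}\lesssim\frac nd(\delta+t)^{k-1}$. To get past $t=\delta$ one needs $n\gtrsim d\,\delta^{-(k-2)}$. When $k$ is odd, it is $\zeta^\delta_1$ that brings the overlap up to that point.

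**Resonance.** After a first leap, $\zeta_1^\delta$ can be indistinguishable from a tilt of the directions already found. For a test $\phi$, define

$$u^\phi=\mathbb E[\phi Z_S-\nabla_s\phi]\in S,\qquad F^\phi=\mathbb E[\phi\,\zeta_{k(S)}].$$

**Definition 2.** A subspace $S$ is *resonant* if $k(S)\ge3$ is odd and every test with $u^\phi=0$ has $F^\phi=0$. The model $\mathsf P$ is *resonant* if some $S$ with $k(S)=k^\star$ is resonant.

Call $\mathsf P$ *regular* if $Y$ is sub-Gaussian and has a positive conditional density $\rho(y\mid z)$, with respect to some measure, that is $C^2$ in $z$ and satisfies

$$|\nabla_z\log\rho|+\|\nabla_z^2\log\rho\|\le C(1+|y|+|z|).$$

One example is a link with bounded first and second derivatives, plus Gaussian noise. For regular models, resonance says that $\zeta_{k(S)}$ is a linear function of the score $\nabla_s\log p(Y\mid Z_S)$.

**Lemma 3 (Absorbing the First Order).** Suppose that $\mathsf P$ is regular and $S$ is resonant, with $k=k(S)$. After another rotation, (2) holds and in addition $\|\zeta_1^\delta\|_{L^p}=O(\delta^{(k+1)/2})$.

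## 3 Computational Lower Bounds for Low-Degree Estimation

An *estimator of degree $D$* is a $d\times d$ matrix whose entries are polynomials of degree at most $D$ in $(x_1,\dots,x_n)$. Its coefficients may depend arbitrarily on the labels and on $\mathsf P,G,\delta$.

**Theorem 1 (Lower Bound).** Fix $\mathsf P$ with $k^\star\ge3$ and any $G$. If $\mathsf P$ is resonant, assume that it is regular. There are $c,C>0$ such that, whenever $d\ge C$, $0\le\delta\le c$, $\log d\le D\le d^c$ and $n\le n^\star/D^C$, every estimator $\hat\Pi$ of degree $D$ satisfies

$$\mathbb E\|\hat\Pi-\Pi_U\|_F^2\ge1-C/D.$$

With the non-resonant value of $n^\star$, the conclusion holds for every $\mathsf P$ with $k^\star\ge3$.

An error of one is the price of missing a whole direction. The theorem follows from Lemmas 2 and 3 and the next statement, which allows any label space and any dependence of the link on $d$.

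**Proposition 1.** Fix $r$, $k\ge3$ and $K$. Let $\frac12d^{-1/2}\le q\le1$ and $\lambda\ge q^{k-2}$. Suppose that $\zeta_j=\mathbb E[\mathrm{He}_j(Z)\mid Y]$ satisfies $\|\zeta_j\|_{L^{2k}}^2\le K\lambda q^{2-j}$ for $1\le j\le k$. There are $c,C>0$, depending only on $r,k,K$, with the following property. If $d\ge C$, $\log d\le D\le d^c$ and $n\le d/(\lambda D^C)$, then every estimator of degree $D$ has $\mathbb E\|\hat\Pi-\Pi_U\|_F^2\ge r-C/D$.

Detection can be easy under these hypotheses, because $n\|\zeta_1\|^2$ can be far larger than $\sqrt d$. The proof places the model in a formal family indexed by $\omega\in\mathbb C$, with the true model at $\omega=1$. Here $\omega$ is the loop-counting parameter familiar from perturbation theory. On a large circle the signal is below the detection threshold, and crude norm bounds suffice. The maximum principle carries those bounds back to $\omega=1$.

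## 4 Upper Bound via Invariant Ellipsoids

The algorithm of [DLB25] conditions only on directions that it has recovered accurately. To reach (1), we also keep vectors whose overlap with $U$ is tiny.

> **Algorithm 1.** Input: $n$ samples, the dimension $r$, and an order $N$. Split the samples into $2\lceil\log^2d\rceil+1$ batches of size $m$.
>
> 1. Let $V$ be a uniformly random $r$-dimensional subspace of $\mathbb R^d$.
> 2. Run $\lceil\log^2d\rceil$ rounds, each on two fresh batches. In a round, do the following for all $1\le a,j\le N$ and $0\le l\le N$, and then add all recorded vectors to $V$.
>    - Draw independent uniform unit vectors $v_1,\dots,v_l\in V$.
>    - On each batch, average $T_a(y)\mathrm{He}_{j+l}(x)[v_1,\dots,v_l]$ and project the $j$ free indices onto $V^\perp$. Reshape the two results into $d\times d^{j-1}$ matrices $\Phi_1,\Phi_2$.
>    - If $j=1$, record $\Phi_1$. Otherwise record a top left singular vector of $\Phi_1\Phi_2^\top$.
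> 3. On the last batch, average $T_a(y)\mathrm{He}_{1+l}(x)[e_1,\dots,e_l]$ for all $a,l\le N$ and all tuples $(e_1,\dots,e_l)$ from an orthonormal basis of $V$. Output the top $r$-dimensional left singular space $\hat U$ of the matrix with these columns.

**Theorem 2 (Upper Bound).** Fix any $\mathsf P$ with $k^\star\ge3$. For Lebesgue almost every $G$ and every sufficiently large constant $N$, there are $c,C>0$ such that the following holds uniformly over $0\le\delta\le c$. With $n=\lceil n^\star\log^Cd\rceil$ samples, Algorithm 1 runs in polynomial time, and $\|\Pi_{\hat U}-\Pi_U\|\le1/\log d$ with probability $1-o_d(1)$.

We describe what $V$ knows about $U$ by an ellipsoid in $\mathbb R^r$, whose long axes are the directions already learned. The ellipsoid keeps growing until it has the following property.

**Definition 3.** An ellipsoid $\mathcal E=R^{1/2}\mathbb B$, with $R\succ0$, is *$(N,\tau)$-closed* if the tensors of $\mathsf P_\delta$ satisfy the following, for all $a,l\le N$ and $z_1,\dots,z_l\in\mathcal E\cap\mathbb B$.

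(i) $A^a_{1+l}[z_1,\dots,z_l]\in\tau\mathcal E$.

(ii) For $2\le j\le N$ and all $w_1,\dots,w_j\in\mathbb R^r$,

$$|A^a_{j+l}[w_1,\dots,w_j,z_1,\dots,z_l]|\le\tau d^{(j-2)/4}\prod_i\big(w_i^\top(I+R)w_i\big)^{1/2}.$$

**Proposition 2.** For almost every $G$ there are $N$ and $c>0$ such that, for all $d$, all $\delta\le c$ and all $\tau\le c\sqrt{d/n^\star}$, every $(N,\tau)$-closed ellipsoid contains $\mathbb B$.

The difficulty is that the place where the algorithm stalls could depend on $G$, so that $G$ need not be generic for it. We show that there are only countably many possible places, and that they depend on $\mathsf P$ alone.

## 5 Case Studies

### 5.1 Single Leaps and Parities

**Proposition 3.** A model with even $k^\star$, or with a single leap, is not resonant.

This covers all single-index models. It also covers the Gaussian parity $Y=\operatorname{sign}(Z_1\cdots Z_r)$, which has a single leap of order $r$ [DLB25]. For $r\ge3$, a parity whose normals are moved generically by $\delta$ thus has sample complexity $\tilde\Theta(d\min(\sqrt d,1/\delta)^{r-2})$. A diagonal $G$ leaves the parity unchanged, so Theorem 2 cannot hold for every $G$.

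### 5.2 Equal Leaps, Different Smoothed Complexities

Fix an odd $k\ge3$. Let $f$ be a linear combination of $\sin(aw)$, $a=1,\dots,(k+1)/2$, with $|f|\le1$ and with first nonzero Hermite coefficient of order $k$. Consider two models on $\mathbb R^2$ with labels $Y\in\{\pm1\}$:

$$\mathsf P:\ \mathbb E[Y\mid s,w]=\tfrac14\big(\sin s+f(w)\sin s\big),\qquad\mathsf P':\ \mathbb E[Y\mid s,w]=\tfrac14\big(\sin s+f(w)\cos s\big).$$

**Proposition 4.** Such an $f$ exists. Both models are regular and have leap decomposition $\{0\}\subset\mathbb Re_1\subset\mathbb R^2$, with leaps $(1,k)$. The model $\mathsf P'$ is resonant and $\mathsf P$ is not.

For $k=3$, the smoothed sample complexities are $\min(d/\delta,d^{3/2})$ for $\mathsf P$ and $\min(d/\delta^2,d^{3/2})$ for $\mathsf P'$. In both models the perturbation gives $f$ a linear part $c\delta w$. In $\mathsf P'$ this only turns $\sin s$ into $\sin(s+c\delta w)$, to first order. The learner finds a slightly tilted first direction and gets no first-order hint about the second.

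## 6 Conclusions

A generic perturbation removes a large generative leap, but it saves samples only at the rate (1). That rate depends on the leap and on one further property of the model, resonance.

One case remains open. For resonant models that are not regular, we place the sample complexity only between the two values in (1). As in [DLB25], our lower bounds concern low-degree polynomials rather than all efficient algorithms, and we do not track the dependence on $r$.

## A Proofs of Section 2

**Proof of Lemma 1.** Suppose that $\zeta\in L^2(Y,Z_S)$ is orthogonal to all tests. Then each $\mathbb E[T_a(Y)\zeta\mid Z_S]$ is orthogonal to all polynomials, so it vanishes. Hence $\zeta=0$.

Hermite tensors factor over $S\oplus S^\perp$, so

$$A^a_{j+l}[w_1,\dots,w_j,s_1,\dots,s_l]=\mathbb E\big[T_a(Y)\,\mathrm{He}_l(Z_S)[s_1,\dots,s_l]\,\zeta_{j,S}[w_1,\dots,w_j]\big].$$

With density, this gives the second claim.

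Given a proper subspace $S$, take the last $i$ with $S_i\subseteq S$. Since $S_{i+1}\not\subseteq S$, some nonzero entry has $k(S_i)$ arguments in $S_i^\perp$, one of them in $S^\perp$, and its other arguments in $S_i$. Splitting all arguments along $S\oplus S^\perp$ gives $k(S)\le k(S_i)\le k^\star$. ∎

**Proof of Lemma 2.** The vector $\tilde Z=(I+\delta G)^\top Z$ has covariance $I+\delta H+O(\delta^2)$. Let $L$ be its Cholesky factor in an orthonormal basis that lists $S$ first, with diagonal blocks $L_S,L_\perp$. Take $L^{-1}\tilde Z$ as the latent vector. It is a rotation of $Z$ that tends to the identity, and its $S$-component is $L_S^{-1}\tilde Z_S$.

Given $\tilde Z_S=s$, the vector $\tilde Z_{S^\perp}$ is $N(\mu,I+\Omega)$, where

$$\mu=(\delta H_\times+O(\delta^2))s,\qquad\Omega=L_\perp L_\perp^\top-I=\delta H_\perp+O(\delta^2).$$

Write $\gamma_{\mu,\Sigma}$ for the Gaussian density, and let $\chi$ be the density of $\tilde Z_S$ relative to the standard Gaussian. Put

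$$\psi_j(s,w)=\nabla_t^j\Big|_{t=0}\frac{\gamma_{\mu+L_\perp t,\,I+\Omega}(w)}{\gamma_{0,I}(w)},\qquad\eta_j=\mathbb E_{\mathsf P}[\psi_j\mid Y,Z_S].$$

The law of $(\tilde Z,Y)$ has density $\chi\psi_0$ relative to $\mathsf P$, and $\psi_j/\psi_0=\mathrm{He}_j(L_\perp^{-1}(w-\mu))$. Therefore $\zeta_j^\delta=\eta_j/\eta_0$.

For any $\epsilon>0$ and small $\delta$, the functions $\chi$, $\psi_j$, $1/\psi_0$ and any fixed number of their $\delta$-derivatives are $O(e^{\epsilon|z|^2})$. So Taylor's formula in $\delta$ holds in $L^p(\mathsf P)$. By Jensen's inequality, $1/\eta_0$ is also bounded in $L^p$. By the heat equation, the Taylor series of $\psi_j$ is obtained from

$$\psi_j[t^j]\sim\sum_{a,b\ge0}\frac{\kappa_b}{a!}\,\mathrm{He}_{j+a+2b}(w)[(L_\perp t)^j,\mu^a,\Omega^b].$$

The $(a,b)$ term is $O(\delta^{a+b})$. For $j\ge1$, its conditional expectation vanishes unless $j+a+2b\ge k$. If $k-j=2b$, the lowest surviving term is $(0,b)$. If $k-j=2b+1$, the lowest ones are $(1,b)$ and $(0,b+1)$. Hölder's inequality now gives (2).

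For (3), note that $\mathbb E_{\mathsf P_\delta}[\phi\,\zeta_j^\delta]=\mathbb E_{\mathsf P}[\phi(Y,L_S^{-1}Z_S)\chi\,\eta_j]$, and that $\phi(Y,L_S^{-1}Z_S)\chi=\phi+O(\delta)$ in $L^2$. ∎

**Proof of Lemma 3.** Write $k=2b+3$ and $\sigma=\mathbb E[\nabla_s\log\rho\mid Y,Z_S]$. For a test $\phi$ and a polynomial $h(w)$, Gaussian integration by parts gives

$$\mathbb E[\phi\,h\,\nabla_s\log\rho]=\mathbb E[(\phi Z_S-\nabla_s\phi)\,h].$$

Taking $h=1$ shows that $u^\phi=\mathbb E[\phi\sigma]$. If $h$ is an entry of $\mathrm{He}_2(w)$, the right side vanishes because $\zeta_2=0$. By density,

$$\mathbb E[ww^\top\partial_{s_i}\log\rho\mid Y,Z_S]=\sigma_iI.\tag{4}$$

By resonance, $F^\phi$ is a fixed linear function of $u^\phi$. By density, $\zeta_k$ is the same linear function of $\sigma$. The previous proof then gives

$$\eta_1=\delta^{b+1}B^\top\sigma+O(\delta^{b+2}),$$

for a matrix $B:S^\perp\to S$ that depends on $H$ only through $H_\perp$.

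Repeat that proof with $\tilde Z$ replaced by its image under the shear $(s,w)\mapsto(s+\delta^{b+1}Bw,w)$. The new covariance has the same $H_\perp$. The density relative to $\mathsf P$ gains the factor

$$\mathcal R=\frac{\rho(Y\mid s-\delta^{b+1}Bw,\,w)}{\rho(Y\mid s,w)}=1-\delta^{b+1}\langle Bw,\nabla_s\log\rho\rangle+O(\delta^{2b+2}).$$

By regularity, this expansion holds in $L^p$, and $1/\mathcal R$ is bounded in $L^p$.

The new numerators $\mathbb E[\psi_j\mathcal R\mid Y,Z_S]$ differ from $\eta_j$ by $O(\delta^{b+1})$, which preserves (2). Since $\psi_1=w+O(\delta)$, equation (4) shows that the numerator for $j=1$ is

$$\eta_1-\delta^{b+1}B^\top\sigma+O(\delta^{b+2})=O(\delta^{b+2}).\qquad∎$$

## B Proofs of Section 3

**Proof of Proposition 1.** Put $\ell=\lfloor d/r\rfloor$. We may assume that the columns of $W$ are supported on disjoint blocks of size $\ell$, with independent uniform entries $\pm\ell^{-1/2}$. Indeed, an independent Haar rotation of this frame is Haar, and revealing the rotation only helps the estimator.

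Write $\Pi=WW^\top$ and condition on the labels. Then $x_i=Wz_i+(I-\Pi)g_i$, where $W$, the $z_i\sim\mathsf P(\cdot\mid y_i)$ and the standard Gaussians $g_i$ are independent.

*Step 1: a dual certificate.* We work with formal series in $t=(t_1,\dots,t_n)\in(\mathbb R^d)^n$, discarding all degrees above $D$. For a matrix-valued series $\Psi=\sum_\alpha\Psi_\alpha t^\alpha$, put

$$\|\Psi\|^2=\sum_\alpha\alpha!\,\|\Psi_\alpha\|_F^2,\qquad R_\Psi=\sum_\alpha\Psi_\alpha\mathrm{He}_\alpha(g).$$

Then $\mathbb E\|R_\Psi\|_F^2=\|\Psi\|^2$. Let $M_i(v)=\sum_j\zeta_j(y_i)[v^j]/j!$ and $\Lambda=\sum_i\log M_i(W^\top t_i)$. For $e_t=e^{\langle t,x\rangle-|t|^2/2}$, we have

$$\mathbb E[e_tR_\Psi]=\mathbb E_W[e^\Lambda\,\Psi((I-\Pi)t)],\qquad\mathbb E[e_t\Pi]=\mathbb E_W[e^\Lambda\,\Pi].\tag{5}$$

Suppose that these two series agree. Then $\mathbb E\langle\hat\Pi,\Pi\rangle=\mathbb E\langle\hat\Pi,R_\Psi\rangle$ for every $\hat\Pi$ of degree $D$. By Cauchy–Schwarz, $\mathbb E\|\hat\Pi-\Pi\|_F^2\ge r-\|\Psi\|^2$. So it suffices to find such a $\Psi$ with $\|\Psi\|\le C/D$, outside a set of labels of probability $1/D$.

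*Step 2: a polynomial family.* For $\omega\in\mathbb C\setminus\{0\}$, define a linear functional $\mathbb E_\omega$ on polynomials in the entries of $W$, with $\mathbb E_\omega1=1$, by prescribing its cumulants. Each joint cumulant of order $j$ of the entries is $\omega^{j-1}$ times its true value. Set

$$\mathcal Z_\omega=\mathbb E_\omega[e^{\Lambda/\omega}],\qquad\mathcal T_\omega\Psi=\mathbb E_\omega[e^{\Lambda/\omega}\Psi((I-\Pi)t)],\qquad\mathcal C_\omega=\mathbb E_\omega[e^{\Lambda/\omega}\Pi].$$

By (5), we must solve $\mathcal T_1\Psi=\mathcal C_1$.

We claim that $\mathcal Z_\omega^{-1}\mathcal T_\omega$ and $\mathcal Z_\omega^{-1}\mathcal C_\omega$ are polynomials in $\omega$. For a monomial $p$ in $W$,

$$\mathcal Z_\omega^{-1}\mathbb E_\omega[e^{\Lambda/\omega}p]=\sum_{h=0}^D\frac{\omega^{-h}}{h!}\,\mathrm{cum}_\omega(p,\underbrace{\Lambda,\dots,\Lambda}_h).$$

The Leonov–Shiryaev formula [LS59] writes a joint cumulant of $h+1$ monomials as a sum over the partitions of their factors that connect all the monomials. Each partition contributes the product of the cumulants of its blocks. A connecting partition with block sizes $b_1,b_2,\dots$ has $\sum_i(b_i-1)\ge h$. Each contribution is therefore divisible by $\omega^h$, which proves the claim.

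*Step 3: bounds on a circle.* Let $|\omega|=\omega_0=q_0\sqrt\ell$, where $q_0\in[\ell^{-1/2},1]$ is chosen below. The odd moments of an entry of $W$ vanish. For even $b$, its $b$-th moment has modulus at most $b^{Cb}\omega_0^{b-1}\ell^{-b/2}$.

To bound $\|\mathbb E_\omega W^{\otimes e}\|_F^2$, group the index tuples by their pattern of equalities. A block of size $b$ contributes at most $r\ell\cdot b^{2Cb}\omega_0^{2b-2}\ell^{-b}\le r\,b^{2Cb}q_0^{b}$. Hence

$$\|\mathbb E_\omega W^{\otimes e}\|_F\le D^{Ce}q_0^{e/2}\qquad(e\le3D).\tag{6}$$

Write $M_i(v)^{1/\omega}=\sum_j\xi_{i,j}[v^j]$. Since $\big|\binom{1/\omega}{h}\big|\le1/\omega_0$ for $h\ge1$, we have, for $j\ge1$,

$$\|\xi_{i,j}\|_F\le\bar\xi_{i,j}:=\omega_0^{-1}\sum_{h\ge1}\ \sum_{\substack{j_1+\dots+j_h=j\\ j_a\ge1}}\ \prod_a\|\zeta_{j_a}(y_i)\|_F.$$

The part of $e^{\Lambda/\omega}$ of degree $j$ is $\langle\Xi_j,(W^\top t)^{\otimes j}\rangle$, for a tensor $\Xi_j$ with

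$$\|\Xi_j\|_F^2=\sum_{j_1+\dots+j_n=j}\ \prod_i\|\xi_{i,j_i}\|_F^2.$$

Let $\Psi=\langle\Psi_h,t^{\otimes h}\rangle$ with $\Psi_h$ symmetric, so that $\|\Psi\|=\sqrt{h!}\,\|\Psi_h\|_F$. Consider the term of $\mathcal T_\omega\Psi$ that uses $\Xi_j$ and $l$ copies of $\Pi$. Its coefficient tensor is $\pm\binom hl$ times a contraction of $\Psi_h$, $\Xi_j$, $\mathbb E_\omega W^{\otimes(j+2l)}$ and $l$ copies of $I_r$.

Contracting two tensors at most multiplies their Frobenius norms, and $(h+j)!/h!\le D^j$. Different values of $h$ give orthogonal outputs. By (6), the $(j,l)$ term thus has operator norm at most $\beta^{j/2+l}\|\Xi_j\|_F$, where $\beta=D^{C_1}q_0$.

The $(0,0)$ term is the identity. The terms with $l=0$ give multiplication by $\mathcal Z_\omega$, and the same bound with $l=1$ applies to $\mathcal C_\omega$. If $\beta\le1/2$, summing and applying Cauchy–Schwarz gives

$$\|\mathcal T_\omega-I\|_{\rm op},\ \|\mathcal Z_\omega-1\|_{\rm op},\ \|\mathcal C_\omega\|\ \le\ 2\beta+2(e^\Gamma-1)^{1/2},\qquad\Gamma=\sum_{i=1}^n\sum_{j=1}^D(2\beta)^j\bar\xi_{i,j}^2.\tag{7}$$

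*Step 4: the radius.* Jensen's inequality and Gaussian hypercontractivity give $\|\zeta_j\|_{L^{2D}}\le D^{Cj}$ for $j\le D$. By Hölder's inequality, $\mathbb E\bar\xi_{i,j}^2\le\omega_0^{-2}D^{Cj}$. For $j\le k$, applying the hypothesis to one factor gives the better bound $C\omega_0^{-2}\lambda q^{2-j}$. So for some $C_2\ge C_1$,

$$\mathbb E\Gamma\le\frac n\ell\Big(\sum_{j\le k}D^{C_2j}\lambda\,(q_0/q)^{j-2}+\sum_{j>k}D^{C_2j}q_0^{j-2}\Big).$$

Choose $q_0=\max(qD^{-C_2-1},\ell^{-1/2})$. Then $q_0\le Cq$, and $q_0\le D^{-C_2-1}$ if $c$ is small. Using $q^{k-2}\le\lambda$, we obtain $\mathbb E\Gamma\le D^{C_3}n\lambda/d$. This is at most $D^{-3}$ if the constant $C$ in the statement is large.

With probability at least $1-1/D$, we therefore have $\Gamma\le D^{-2}$, and the right side of (7) is $O(1/D)$. On that event,

$$\|\mathcal Z_\omega^{-1}\mathcal T_\omega-I\|_{\rm op}\le C/D\quad\text{and}\quad\|\mathcal Z_\omega^{-1}\mathcal C_\omega\|\le C/D$$

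on the whole circle $|\omega|=\omega_0\ge1$. By Step 2 and the maximum principle, both bounds hold at $\omega=1$. Then $\Psi=(\mathcal Z_1^{-1}\mathcal T_1)^{-1}\mathcal Z_1^{-1}\mathcal C_1$ is the required certificate. ∎

**Proof of Theorem 1.** Choose $S$ with $k(S)=k=k^\star$, resonant if we are proving the resonant bound. Rotate as in Lemma 2 or Lemma 3, and reveal the columns of $W$ that correspond to $S$.

On their orthogonal complement we have a model with label $(Y,Z_S)$, a Haar frame of rank $r-\dim S\ge1$, and coefficients $\zeta_j^\delta$. Compressing $\hat\Pi$ to that complement increases neither its degree nor its error.

Apply Proposition 1 with $q$ from (1) and $\lambda=\bar\delta^{k-3}q=d/n^\star$. Since $q\le\bar\delta$, we have $\lambda\ge q^{k-2}$.

- In the non-resonant case $\lambda q^{2-j}\ge\delta^{k-j}$ for $j\le k$, so (2) verifies the hypothesis.
- In the resonant case, $\lambda q^{2-j}$ is at least $\delta^{k+1}$ for $j=1$, at least $\delta^{k-1}$ for $j=2$, and at least $\delta^{k-j}$ for $3\le j\le k$. Lemma 3 verifies the hypothesis. ∎

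## C Proofs of Section 4

### C.1 Traps

Call a proper subspace $S$ a *trap* if $k(S)\ge3$ and $S$ is spanned by the vectors $A^a_{1+l}[s_1,\dots,s_l]$ of $\mathsf P$, with $s_i\in S$. For each trap, fix a basis of this form.

For a small linear map $\Delta:S\to S^\perp$, replace every $s_i$ in these basis vectors by $(I+\Delta)s_i$. Also replace $\mathsf P$ by $\mathsf P_\delta$, rotated as in Lemma 2. The resulting vectors span the graph of a map $\mathcal G_\delta(\Delta):S\to S^\perp$. By (2), an entry with $1\le j\le k=k(S)$ arguments in $S^\perp$ and the rest in $S$ is $O(\delta^{(k-j)/2})$. Hence

$$\|\mathcal G_\delta(\Delta)\|\le C(\|\Delta\|+\sqrt\delta)^{k-1}.\tag{8}$$

**Lemma 4.** There are at most countably many traps.

*Proof.* A trap close to $S$, of the same dimension, is the graph of some $\Delta$ with $\mathcal G_0(\Delta)=\Delta$. By (8), $\|\Delta\|\le C\|\Delta\|^2$, so $\Delta=0$. Thus traps are isolated in each Grassmannian. ∎

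### C.2 Proof of Proposition 2

Suppose that the conclusion fails for $G$. Then there is a sequence of $(N,\tau)$-closed ellipsoids $\mathcal E\not\supseteq\mathbb B$ with

$$N\to\infty,\qquad\delta\to0,\qquad\tau^2=o(\bar\delta^{\,k^\star-3}q).$$

We suppress the index of the sequence and pass to subsequences freely. We show that $H$ is a zero of one of countably many nonzero polynomials determined by $\mathsf P$. This proves the proposition.

*Step 1: the limit subspace.* Assume that the principal axes converge, and that their lengths converge in $[0,\infty]$. Let $S^+$ be spanned by the limit axes of infinite length. It is a proper subspace, and it consists of the limits of sequences in $o(1)\mathcal E$. We use the following fact repeatedly.

> **(L)** If $M'\to M$, the matrix $M$ is symmetric, and $M'(\mathcal E\cap\mathbb B)\subseteq o(1)\mathcal E$, then $\operatorname{range}M\subseteq S^+$.

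To see this, work in the basis of axes, with lengths $a_i$. The hypothesis gives $|M'_{ij}|\min(a_j,1)\le o(1)a_i$. Suppose that $a_i$ stays bounded. If $a_j\ge a_i$, then $M'_{ij}\to0$. If $a_j\le a_i$, then $M'_{ji}\to0$. By symmetry, row $i$ of $M$ vanishes.

The tensors of $\mathsf P_\delta$ converge to those of $\mathsf P$. So (i) and (L) show that, for $\mathsf P$ and all $s_i\in S^+$,

$$A^a_{1+l}[s_1,\dots,s_l]\in S^+,\qquad\operatorname{range}A^a_{2+l}[s_1,\dots,s_l]\subseteq S^+.\tag{9}$$

Every $w\perp S^+$ is a limit of vectors $w'$ for which $w'^\top(I+R)w'$ is bounded. If $\delta\le d^{-1/2}$, then $\tau d^{(k^\star-2)/4}\to0$. In that case (9) and (ii) give $k(S^+)>k^\star$, contradicting Lemma 1. So we may assume that $\delta>d^{-1/2}$. In particular, $\tau=o(\delta^{(k^\star-2)/2})$.

*Step 2: a trap.* Let $S\subseteq S^+$ be the span of the vectors $A^a_{1+l}[s_1,\dots,s_l]$ in (9), and let $S'=S^+\cap S^\perp$. An entry of $A^a$ vanishes if all its arguments are in $S^+$ and one is in $S'$. By (9), it still vanishes if we add one arbitrary argument.

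The vectors in (9) therefore depend only on the $S$-components of the $s_i$. Together with (9), this also shows that an entry vanishes if it has one or two arguments in $S^\perp$ and the rest in $S$. So $S$ is a trap. With $k=k(S)\le k^\star$, we also have

$$F^\phi[\nu^k]=0\qquad\text{for every test $\phi$ for $S$ and every }\nu\in S'.\tag{10}$$

Rotate the models and the ellipsoids as in Lemma 2 for this $S$. The limits do not change.

*Step 3: removing $S$.* Since $S\subseteq S^+$, there are maps $\Delta\to0$ with $(I+\Delta)(S\cap\mathbb B)\subseteq\mathcal E$. By (i),

$$(I+\mathcal G_\delta(\Delta))(S\cap\mathbb B)\subseteq C\tau\mathcal E\subseteq\mathcal E.$$

We may therefore iterate $\mathcal G_\delta$. By (8), finitely many iterations give a map $\Delta$ with

$$\|\Delta\|=O(\delta^{(k-1)/2}),\qquad(I+\Delta)(S\cap\mathbb B)\subseteq C\tau\mathcal E.\tag{11}$$

If $k$ is odd, iterate once more. By (3) with $j=1$, we then have

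$$\Delta=\delta^{(k-1)/2}\big(\Delta_1(H_\perp)+o(1)\big),\tag{12}$$

where $\Delta_1$ is a polynomial determined by $S$.

Write a test as $\phi=\sum T_a(Y)\mathrm{He}_l(Z_S)[s_1,\dots,s_l]$. Using the tensors of $\mathsf P_\delta$, put

$$\tilde A_j^\phi=\sum A^a_{j+l}[(I+\Delta)s_1,\dots,(I+\Delta)s_l].$$

The Hermite recurrence shows that $\tilde A_1^\phi\to u^\phi$. Let $\pi(s+w)=w-\Delta s$ be the projection onto $S^\perp$ along the graph of $\Delta$. By (i) and (11),

$$\pi\tilde A^\phi_j[w_1,\dots,w_{j-1}]\in O(\tau)\,(\mathcal E\cap S^\perp)\qquad\text{for }w_i\in\mathcal E\cap\mathbb B.\tag{13}$$

On arguments in $S^\perp$, the tensor $\pi\tilde A_j^\phi$ equals the moment in (3), up to $O(\|\Delta\|)$. When (L) is applied to the ellipsoids $\mathcal E\cap S^\perp$, it gives ranges contained in $S'$.

*Step 4: crossing the trap.* In each case below we fix, in terms of $S$ alone, a nonzero tensor $F$ of the form $F^\phi$. We also fix a unit vector $v\in S^\perp$ that maximizes $|F[v^k]|$. Then $F[v^{k-1}]=\alpha v$ with $\alpha\ne0$.

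We exhibit a polynomial map $\nu$ such that $\nu(H)\in S'$, while $F[\nu(\cdot)^k]$ is not the zero polynomial. By (10), $H$ is a zero of this polynomial. Lemma 4 then finishes the proof.

**Case 1: $k=2b+2$.** Here $\tau=o(\delta^b)$. Take any $F=F^\phi\ne0$. On $S^\perp$ we have $\delta^{-b}\pi\tilde A_2^\phi\to\kappa_bF[H_\perp^b]$. By (13) and (L), the vector $\nu(H)=F[v,H_\perp^b]$ lies in $S'$. At $H_\perp=vv^\top$ it equals $\alpha v$.

In the remaining cases, $k=2b+3$.

**Case 2: $S$ is not resonant.** Here $\tau=o(\delta^{b+1/2})$. Choose $\phi$ with $u^\phi=0$ and $F=F^\phi\ne0$. The terms of $\pi\tilde A_1^\phi$ that involve $\Delta$ are $o(\|\Delta\|)$, because $u^\phi=0$ and $k\ge3$. Hence

$$g':=\delta^{-b-1}\pi\tilde A_1^\phi\ \to\ \kappa_{b+1}\,g,\qquad g=F[H_\perp^{b+1}].$$

By (13), eventually $\sqrt\delta\,g'\in\mathcal E\cap\mathbb B$. Use this vector as one argument of (13) with $j=3$, and divide by $\delta^{b+1/2}$. By (L), the matrix $F[g,H_\perp^b]$ has range in $S'$. Take $\nu(H)=F[v,g,H_\perp^b]$. At $H_\perp=vv^\top$ it equals $\alpha^2v$.

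**Case 3: $S$ is resonant and $\tau=o(\delta^{b+1})$.** Resonance forces $S\ne\{0\}$, so fix a unit vector $e\in S$. By density, some test $\phi$ has $F=\mathbb E[\phi\langle e,Z\rangle\zeta_k]\ne0$. Since $\phi\langle e,Z\rangle$ is itself a test, (10) applies to $F$.

By (3) and (12), the matrices $\delta^{-b-1}\pi\tilde A_2^\phi$ on $S^\perp$ converge to a symmetric matrix

$$M(H)=\kappa_b\,\mathbb E\big[\phi\,\zeta_k[H_\times Z_S,H_\perp^b]\big]+M_1(H_\perp).$$

The polynomial $M_1$ collects the $\zeta_{k+1}$ term of (3) and, when $k=3$, the terms with one argument $\Delta s_i$. The correction $-\Delta s$ in $\pi$ is $o(\|\Delta\|)$ here, so it does not affect the limit.

By (13) and (L), $\nu(H)=M(H)v$ lies in $S'$. At $H_\perp=vv^\top$ and $H_\times=t\,ve^\top$, it equals $\kappa_b\alpha t\,v$ plus a vector that does not depend on $t$. So $F[\nu^k]$ has a nonzero coefficient of $t^k$.

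**Case 4: $S$ is resonant and $\tau d^{1/4}=o(\delta^b)$.** Take any $F=F^\phi\ne0$, and let $F_3=F[H_\perp^b]$.

Each $s'\in S'$ is a limit of vectors in $o(1)\mathcal E$. After applying $\pi$, we may take these vectors in $S^\perp$. Use them as one argument of (13) with $j=3$. Since $\tau=o(\delta^b)$, fact (L) gives $\operatorname{range}F_3[s']\subseteq S'$.

Next let $w\perp S^+$, and take $w'\to w$ as in Step 1. By (11), the $S$-component of $w'$ is $O(\tau+\|\Delta\|)=o(\delta^b)$. Hence $\delta^{-b}\tilde A_3^\phi[w'^3]\to\kappa_bF_3[w^3]$, and (ii) shows that this limit is zero. So $F_3$ vanishes on $(S^+)^\perp$.

Together, these two facts give $F_3[w]=0$ for every $w\perp S^+$. Thus $\nu(H)=F_3[v,v]$ lies in $S'$. At $H_\perp=vv^\top$ it equals $\alpha v$.

These cases are exhaustive. If $S$ is resonant and $k<k^\star$, Case 3 applies. If $S$ is resonant and $k=k^\star$, then $\mathsf P$ is resonant. Case 3 then applies when $q=\delta^2$, and Case 4 applies when $q=d^{-1/2}$. ∎

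### C.3 Proof of Theorem 2

Below, $\mathrm{pl}$ denotes a fixed power of $\log d$ that may change from line to line. It does not depend on the exponents $C'$ and $C$ chosen next.

Set $\tau=\sqrt{d/m}\,\log^{C'}d$ with $C'$ large. Then choose the exponent $C$ of the theorem so large that $\tau\le c\sqrt{d/n^\star}$. With $\epsilon=1/m$, define

$$\mathcal E(V)=\{W^\top v:\ v\in V,\ |v|^2-(1-\epsilon)|W^\top v|^2\le1\}.$$

Let $Q=W^\top\Pi_VW$ and $J=I-(1-\epsilon)Q$. A singular value decomposition shows that $\mathcal E(V)=R^{1/2}\mathbb B$, where $R=QJ^{-1}$. It also shows that $Q\preceq R\preceq mI$ and $J^{-1}\preceq I+R$.

The ellipsoid increases with $V$. With probability $1-o(1)$, it starts out containing $\mathbb B/(\sqrt d\log d)$, and we assume this. Its log-volume can then increase by only $O(\log d)$ in total.

**Lemma 5 (Progress).** If $\mathcal E=\mathcal E(V)$ is not $(N,\tau)$-closed, the next round multiplies its volume by at least $1.05$, with probability at least $2^{-N-1}$.

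*Proof.* Every point of $\mathcal E\cap\mathbb B$ has the form $W^\top v$ with $v\in V$ and $|v|\le\sqrt2$. Also, $\dim V=O(\log^2d)$.

Take a tuple that violates (i) or (ii), and replace its $l$ vectors one at a time by random unit vectors of $V$. With probability at least $1/2$, a linear functional on $V$ attains a fraction $c/\sqrt{\dim V}$ of its norm at such a vector. So with probability at least $2^{-N}$, the violation holds for the algorithm's $W^\top v_1,\dots,W^\top v_l$, with $\tau$ replaced by $\tau/\mathrm{pl}$. Condition on this event.

*Suppose that (i) fails.* The vector $g=A^a_{1+l}[W^\top v_1,\dots,W^\top v_l]$ then has gauge $\|g\|_{\mathcal E}\ge\tau/\mathrm{pl}$. The unprojected batch average $\hat g$ belongs to the new $V$. It has mean $Wg$ and covariance at most $(C/m)I$. With probability at least $1/2$,

$$|W^\top\hat g-g|\le C/\sqrt m\qquad\text{and}\qquad|\hat g|^2-(1-\epsilon)|W^\top\hat g|^2\le Cd/m.$$

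The new ellipsoid then contains $c\sqrt{m/d}\,W^\top\hat g$. The gauge of this point in $\mathcal E$ is at least $\log^{C'}d/\mathrm{pl}-O(\log d)\ge2$. So the volume at least doubles.

*Suppose that (ii) fails at order $j$.* Write $\Phi=\mathbb E\Phi_1=\Pi_{V^\perp}W\mathsf A$, where $\mathsf A$ has $r$ rows and $\|\mathsf A\|\le C$. We have $J^{-1}\preceq I+R$ and $W^\top\Pi_{V^\perp}W=J-\epsilon Q$. The violation therefore gives

$$\|\Phi\|\ge\tau d^{(j-2)/4}/\mathrm{pl}-C\sqrt\epsilon\ \ge\ (d^{j/2}/m)^{1/2}\log^{C'}d/\mathrm{pl}.\tag{14}$$

We use [Tro16, Theorem I]. For independent centered $d_1\times d_2$ matrices $X_i$, it states that

$$\Big(\mathbb E\Big\|\sum_iX_i\Big\|^2\Big)^{1/2}\le\sqrt{C_0\,\mathsf v}+C_0\big(\mathbb E\max_i\|X_i\|^2\big)^{1/2},$$

where $C_0=O(\log(d_1+d_2))$ and $\mathsf v=\max(\|\sum_i\mathbb EX_iX_i^\top\|,\|\sum_i\mathbb EX_i^\top X_i\|)$.

Let $\mathsf B$ be a fixed matrix with $d_2\le d^N$ columns, and apply this to $(\Phi_1-\Phi)\mathsf B$. Since $|T_a|\le1$, hypercontractivity bounds the $L^p$ norm of $u^\top X_iu'$ by $Cp^N\|\mathsf B\|/m$, for all unit vectors $u,u'$. So $\mathsf v\le C\|\mathsf B\|^2\max(d,d_2)/m$, and the last term is at most $\mathrm{pl}\cdot\|\mathsf B\|\sqrt{dd_2}/m$. As $m\ge d$,

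$$\mathbb E\|(\Phi_1-\Phi)\mathsf B\|\le\mathrm{pl}\cdot\|\mathsf B\|\sqrt{\max(d,d_2)/m}.$$

The same bound holds for $\Phi_2$. Use it for $\Phi_2$ with $\mathsf B=I$ and $\mathsf B=\Phi^\top$, and for $\Phi_1$ with the independent matrix $\mathsf B=\Phi_2^\top$. With probability at least $1/2$,

$$\|\Phi_1\Phi_2^\top-\Phi\Phi^\top\|\le\mathrm{pl}\cdot\big(\|\Phi\|\sqrt{d/m}+d^{j/2}/m\big)\le\|\Phi\|^2/4,$$

where the last step uses (14).

The recorded unit vector $\hat v\in V^\perp$ then satisfies $|\Phi^\top\hat v|\ge\|\Phi\|/2$. Put $z=W^\top\hat v$, so that $\Phi^\top\hat v=\mathsf A^\top z$. Since $\|J^{1/2}\mathsf A\|^2\le\|\Phi\|^2+C\epsilon\le2\|\Phi\|^2$, we obtain $z^\top J^{-1}z\ge1/8$.

Adding $\hat v$ to $V$ replaces $Q$ by $Q+zz^\top$. This multiplies $\det J$ by $1-(1-\epsilon)z^\top J^{-1}z\le0.9$. The volume is proportional to $(\det Q/\det J)^{1/2}$, so it grows by a factor of at least $1.05$. ∎

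There are $\lceil\log^2d\rceil$ rounds, and only $O(\log d)$ of them can make progress. So with probability $1-o(1)$, the ellipsoid is closed at some round. By Proposition 2, it contains $\mathbb B$ from that round on.

It remains to check the last step of the algorithm. The vectors $A^a_{1+l}[z_1,\dots,z_l]$ of $\mathsf P$ span $\mathbb R^r$, since a nonzero $u$ orthogonal to all of them would give $k(u^\perp)=\infty$. For large $N$, those with $a,l\le N$ already span. They remain uniformly spanning for small $\delta$.

Every $z_i\in\mathbb B$ now has the form $W^\top v$ with $v\in V$ and $|v|\le\sqrt2$. Hence the mean of the final matrix has range $U$, and its $r$-th singular value is at least $c$. The matrix has $\mathrm{pl}$ columns, each with covariance at most $(C/m)I$. With probability $1-o(1)$, it is therefore within $\mathrm{pl}\cdot\sqrt{d/m}$ of its mean. It follows that

$$\|\Pi_{\hat U}-\Pi_U\|\le\mathrm{pl}\cdot\sqrt{d/m}\le1/\log d.$$

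All tensors have order at most $2N$, so the running time is polynomial. ∎

## D Proofs of Section 5

**Proof of Proposition 3.** The even case holds by definition. Suppose that there is a single leap, and that $S$ is resonant with $k(S)=k^\star\ge3$.

The tests $\phi=T_a(Y)$ have $u^\phi=0$, because $k(\{0\})>1$. By resonance, $A^a_{k^\star}$ vanishes when all its arguments are in $S^\perp$. By Lemma 1, it also vanishes when between $1$ and $k^\star-1$ arguments are in $S^\perp$ and the rest are in $S$. So $S_1\subseteq S$, contradicting $S_1=\mathbb R^r$. ∎

**Proof of Proposition 4.** The moment $\mathbb E[\sin(aw)\mathrm{He}_j(w)]$ is zero for even $j$, and equals $(-1)^{(j-1)/2}a^je^{-a^2/2}$ for odd $j$. Prescribing the coefficients of orders $1,3,\dots,k$ is thus an invertible Vandermonde system. Rescaling its solution gives $f$.

In both models the label probabilities lie in $[1/4,3/4]$ and have bounded derivatives, so both models are regular.

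In both models $\mathbb E[YZ]$ is a nonzero multiple of $e_1$. Hence the first leap gives $S=\mathbb Re_1$, and this is the only proper subspace with $k(S)>1$. The choice of $f$ gives $k(S)=k$.

The tests for $S$ are the functions $\phi=\phi_0(s)+Y\phi_1(s)$ with $\phi_0,\phi_1$ polynomials. Integration by parts gives $u^\phi=\frac14\mathbb E[\phi_1(s)\cos s]\,e_1$ in both models.

Up to a nonzero constant, $F^\phi$ equals $\mathbb E[\phi_1(s)\cos s]$ in $\mathsf P'$, so $\mathsf P'$ is resonant. In $\mathsf P$ it equals $\mathbb E[\phi_1(s)\sin s]$, again up to a nonzero constant. There $\phi_1(s)=s$ gives $u^\phi=0$ and $F^\phi\ne0$, so $\mathsf P$ is not resonant. ∎
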